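# A sharp overshoot threshold for the nonrobustness of impulsive systems with linear flow and polynomial jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haimovich and Mancilla-Aguilar showed that an impulsive system can be zero-input globally uniformly asymptotically stable (0-GUAS) and uniformly bounded-energy input bounded state (UBEBS) without being integral input-to-state stable (iISS). We ask whether such a counterexample can have polynomial jump maps. Suppose that, under zero input, the jump maps are polynomial and either the flow is linear or the jump map is time-invariant. Under standard continuity assumptions, we prove that the zero-input overshoot $\Omega$ of every counterexample satisfies $\int_1^\infty r^{-2}\ln\Omega(r)\,dr=\infty$. For linear flows this bound is sharp. Let $\omega(r)/\sqrt r$ be nondecreasing, $\omega(r)/r$ nonincreasing and $\int_1^\infty r^{-2}\omega(r)\,dr=\infty$. For every impulse-time sequence that is not uniformly incrementally bounded, we construct a planar counterexample with time-varying quadratic jump maps and $\Omega(r)\le 700\,re^{\omega(r)}$. The time variation is necessary: in dimensions one and two, no counterexample has a time-invariant polynomial jump map.

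## 1. Introduction

An impulsive system consists of a differential equation, given by the flow map, and a rule that resets the state at prescribed instants, given by the jump map. The usual definition of asymptotic stability for these systems requires decay with elapsed time, regardless of the number of jumps (Hespanha et al., 2008).

For nonimpulsive systems satisfying mild regularity assumptions, iISS is equivalent to the combination of 0-GUAS and UBEBS (Angeli et al., 2000; Haimovich and Mancilla-Aguilar, 2018a). The equivalence extends to impulsive systems if the impulse times are uniformly incrementally bounded (UIB; Haimovich and Mancilla-Aguilar, 2018b). It also extends if stability is strengthened so that jumps contribute to the decay (Haimovich et al., 2019; Haimovich and Mancilla-Aguilar, 2020b). The later linearization results of Mancilla-Aguilar and Haimovich (2021) likewise assume either this stronger stability or an average dwell time.

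Haimovich and Mancilla-Aguilar (2020a) proved that the equivalence fails in general. Their example has flow $\dot x=-x$ and a Lipschitz jump map made of infinitely many affine pieces. Its overshoot $\Omega(r)$, the largest norm reached without input from the ball of radius $r$, is at most $er$. They observed that the failure is not caused by a lack of regularity of the maps.

This paper examines how far that example can be improved in the direction of polynomial maps. The answer is governed by the overshoot at large initial states, even though the failure itself can be seen on solutions that start at the origin. We prove three results.

1. *A lower bound.* Let the zero-input jump maps be polynomial, and let either the zero-input flow be linear or the zero-input jump map be time-invariant. If $\int_1^\infty r^{-2}\ln\Omega(r)\,dr<\infty$, then 0-GUAS and UBEBS imply iISS, in every dimension and for every impulse-time sequence (Theorem 3.1).
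2. *An impossibility result.* For a time-invariant polynomial jump map in dimension at most two, the implication holds without any condition on $\Omega$ (Theorem 3.5).
3. *A matching example.* For every non-UIB sequence and every sufficiently regular overshoot bound with divergent integral, there is a planar counterexample within that bound. It has flow $\dot x=-x$ and time-varying quadratic jump maps (Theorem 3.10).

For instance, within these classes an overshoot of order $\exp(r/\ln^2 r)$ rules out a counterexample, whereas one of order $\exp(r/\ln r)$ does not.

The integral above is the logarithmic integral of Bernstein's weighted approximation problem, and Lemma 3.3 is a classical estimate from that theory (Koosis, 1988, Chapter VI). The impossibility result rests on theorems of Favre and Jonsson (2007, 2011). Our example keeps the idea of Haimovich and Mancilla-Aguilar (2020a) of a succession of barriers, each crossed by means of a tiny input. The new difficulty is to build the barriers from quadratic maps while controlling the overshoot from every initial time. This leads to a problem of ordering polynomial factors, similar to the one that arises in Chebyshev iteration (Lebedev and Finogenov, 1971; Agarwal et al., 2021) but posed on the whole real line.

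**Notation.** $|\cdot|$ is the Euclidean norm, $|\cdot|_\infty$ the maximum norm, and $B_R=\{\xi\in\mathbb R^n:|\xi|\le R\}$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. $P^k$ is the $k$-th iterate of a map $P$. The letter $C$ denotes positive constants that may change from line to line.

## 2. Problem Statement

Let $\Sigma$ be the system

$$
\begin{aligned}
\dot x(t)&=f(t,x(t),u(t)), && t\notin\gamma,\\
x(t)&=h(t,x(t^-),u(t)), && t\in\gamma,
\end{aligned}\tag{1}
$$

where $t\ge0$, $x(t)\in\mathbb R^n$, and $\gamma=\{\tau_k\}_{k\ge1}$ is a strictly increasing, unbounded sequence of positive times. Inputs $u:[0,\infty)\to\mathbb R^m$ are measurable and locally bounded. A solution with $x(t_0)=x_0$ is right-continuous and jumps at the impulse times later than $t_0$. Write $f_0(t,\xi)=f(t,\xi,0)$ and $h_0(t,\xi)=h(t,\xi,0)$. The following is assumed throughout.

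**Assumption 1.** The map $f$ is measurable in $t$ and continuous in $(\xi,\mu)$, each $h_0(t,\cdot)$ is continuous, and $f_0(t,0)=h_0(t,0)=0$. The map $f_0(t,\cdot)$ is Lipschitz on each ball, uniformly in $t$. There are $\chi\in\mathcal K_\infty$ and a nondecreasing $\eta$ such that

$$|f(t,\xi,\mu)-f_0(t,\xi)|+|h(t,\xi,\mu)-h_0(t,\xi)|\le\eta(|\xi|)\chi(|\mu|).$$

For $\rho_1,\rho_2\in\mathcal K_\infty$, the energy of $u$ on an interval $I$ is

$$\|u_I\|_{\rho_1,\rho_2}=\int_I\rho_1(|u(s)|)\,ds+\sum_{s\in\gamma\cap I}\rho_2(|u(s)|).$$

**Definition 2.1.** The estimates below are required for all $t\ge t_0\ge0$ and all $x_0$, and the solutions concerned must be forward complete. The system $\Sigma$ is

a) *0-GUAS* if, for some $\beta\in\mathcal{KL}$, all zero-input solutions satisfy $|x(t)|\le\beta(|x_0|,t-t_0)$;

b) *UBEBS* if, for some $\alpha,\rho_1,\rho_2\in\mathcal K_\infty$ and $c\ge0$, all solutions satisfy $\alpha(|x(t)|)\le|x_0|+\|u_{(t_0,t]}\|_{\rho_1,\rho_2}+c$;

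c) *iISS* if, for some $\beta\in\mathcal{KL}$ and $\alpha,\rho_1,\rho_2\in\mathcal K_\infty$, all solutions satisfy $\alpha(|x(t)|)\le\beta(|x_0|,t-t_0)+\|u_{(t_0,t]}\|_{\rho_1,\rho_2}$.

For a 0-GUAS system, let $\varphi(t,s,\xi)$ be the zero-input solution that equals $\xi$ at time $s$. The *overshoot* is

$$\Omega(r)=\sup\{|\varphi(t,s,\xi)|:t\ge s\ge0,\ |\xi|\le r\}.$$

It is nondecreasing and satisfies $r\le\Omega(r)\le\beta(r,0)$.

**Definition 2.2.** The system $\Sigma$ belongs to

a) $\mathcal P_{\rm lin}$ if $f_0(t,\xi)=A(t)\xi$ and each $h_0(t,\cdot)$ is a polynomial map, with no bound imposed on the degrees;

b) $\mathcal P_{\rm ti}$ if $h_0(t,\cdot)=P$ for a single polynomial map $P$, with no further condition on the flow.

The sequence $\gamma$ is *UIB* if the number of impulse times in $(t,t+1]$ is bounded independently of $t$. Otherwise, by the pigeonhole principle, arbitrarily many impulses occur in arbitrarily short and arbitrarily late intervals.

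By a *counterexample* we mean a system that is 0-GUAS and UBEBS but not iISS. The problem is to decide whether these classes contain counterexamples and, if so, how small their overshoot can be.

## 3. Main results

We first establish the two obstructions. We then construct the example and show that it meets the lower bound.

### 3.1. A lower bound on the overshoot

**Theorem 3.1.** *Let $\Sigma\in\mathcal P_{\rm lin}\cup\mathcal P_{\rm ti}$ be 0-GUAS and UBEBS, with any impulse-time sequence. If*

$$\int_1^\infty\frac{\ln\Omega(r)}{r^2}\,dr<\infty,\tag{2}$$

*then $\Sigma$ is iISS.*

The theorem follows from three lemmas, which involve the following property.

**(L)** For all $R,T>0$ there is $L$ such that $\varphi(t,s,\cdot)$ is $L$-Lipschitz on $B_R$ whenever $0\le s\le t\le s+T$.

The first lemma combines a variation-of-constants estimate with the pigeonhole argument used by Haimovich et al. (2019).

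**Lemma 3.2.** *If $\Sigma$ is 0-GUAS and UBEBS and satisfies (L), then it is iISS.*

**Proof.** Enlarge the UBEBS gains so that $\rho_1,\rho_2\ge\chi$, and omit them from the notation. We first show that there is $\kappa(R,T)$, nondecreasing in $R$, such that

$$|x(t)-\varphi(t,s,x(s))|\le\kappa(R,T)\|u_{(s,t]}\|\tag{3}$$

whenever $t-s\le T$ and the solution $x$ stays in $B_R$ on $[s,t]$.

Let $L$ be given by (L) for $\Omega(R)$ and $T$, and let $\ell$ be a Lipschitz constant of $f_0$ on $B_{\Omega(R)}$. Let $s=s_0<\dots<s_p=t$ consist of $s$, $t$ and the impulse times between them. For $i\ge1$, put $H_i=h_0(s_i,\cdot)$ if $s_i\in\gamma$ and $H_i=\mathrm{id}$ otherwise.

The map $\Psi_i=\varphi(t,s_i,H_i(\cdot))$ is the pointwise limit of $\varphi(t,s',\cdot)$ as $s'\uparrow s_i$, so it is $L$-Lipschitz on $B_{\Omega(R)}$. A similar limit gives $H_i(B_R)\subset B_{\Omega(R)}$. Let $y_i=\varphi(s_i^-,s_{i-1},x(s_{i-1}))$, so that $\Psi_i(y_i)=\varphi(t,s_{i-1},x(s_{i-1}))$. By Assumption 1 and Gronwall's inequality,

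$$
\begin{aligned}
|\varphi(t,s_i,x(s_i))-\Psi_i(y_i)|&\le L|x(s_i)-H_i(x(s_i^-))|+L|x(s_i^-)-y_i|\\
&\le L\eta(R)e^{\ell T}\|u_{(s_{i-1},s_i]}\|.
\end{aligned}
$$

Summing over $i$ gives (3).

Now write $E=\|u_{(t_0,t]}\|$ and $R(r)=\alpha^{-1}(2r+c)$. If $|x_0|\le r$ and $E\le r$, then $x$ stays in $B_{R(r)}$ on $[t_0,t]$. Applying (3) with $s=\max\{t_0,t-T\}$ yields

$$|x(t)|\le\beta(r,0)+\inf_{T>0}\big[\beta(R(r),T)+\kappa(R(r),T)r\big].$$

The right-hand side is nondecreasing in $r$ and tends to zero with $r$. Hence there is $\theta\in\mathcal K_\infty$ such that every solution satisfies

$$|x(t)|\le\theta(\max\{|x_0|,E\}).\tag{4}$$

Given $r,\varepsilon>0$, choose $T$ with $\beta(R(r),T)\le\varepsilon/2$ and a positive integer $M\ge2\kappa(R(r),T)r/\varepsilon$. Let $|x_0|\le r$ and $t\ge t_0+MT$. If $E\le r$, one of the first $M$ intervals of length $T$ carries energy at most $r/M$. By (3), $|x|\le\varepsilon$ at its right end. Applying (4) from that instant gives $\theta^{-1}(|x(t)|)\le\varepsilon+E$. If $E>r$, the same bound follows directly from (4).

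Let $b(r,s)$ be the supremum of $\max\{0,\theta^{-1}(|x(t)|)-E\}$ over all solutions with $|x_0|\le r$ and all $t\ge t_0+s$. Then $b(r,s)\le r$, $b$ is nondecreasing in $r$, and $b$ decreases to zero as $s\to\infty$. Such a function has a $\mathcal{KL}$ majorant, which proves iISS. ∎

**Lemma 3.3.** *Assume (2). The polynomial maps $F$ satisfying $|F(\xi)|\le\Omega(|\xi|)$ on $\mathbb R^n$ have uniformly bounded first and second derivatives on each ball.*

**Proof.** Fix $\xi\in B_R$ and a unit vector $v$, and let $q(z)$ be a component of $F(\xi+zv)$. For $|a+ib|\le1$, the Poisson inequality for polynomials gives

$$\ln|q(a+ib)|\le\frac1\pi\int_{\mathbb R}\frac{\ln|q(a+|b|s)|}{1+s^2}\,ds\le\frac1\pi\int_{\mathbb R}\frac{\ln\Omega(R+1+|s|)}{1+s^2}\,ds.$$

The last integral is finite by (2). Cauchy's estimates therefore bound $q'(0)$ and $q''(0)$ independently of $F$, $\xi$ and $v$. The mixed second derivatives are bounded by polarization. ∎

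**Lemma 3.4.** *Let $\Sigma\in\mathcal P_{\rm ti}$ be 0-GUAS.*

*a) If $\gamma$ is UIB, then (L) holds.*

*b) If $\gamma$ is not UIB, then $|P^k(\xi)|\le\Omega(|\xi|)$ for all $k$ and $\xi$.*

*c) If the first and second derivatives of $P^k$ are bounded on each ball, uniformly in $k$, then (L) holds.*

**Proof.** Zero-input solutions starting in $B_R$ stay in $B_{\Omega(R)}$, where $f_0$ and $P$ are bounded and Lipschitz.

a) An interval of length $T$ contains a bounded number of jumps, so Gronwall's inequality gives (L).

b) Take $k$ consecutive impulses in an interval of length $\varepsilon$, and start from $\xi$ just before the first. The total displacement due to the flow is $O(\varepsilon)$. By continuity of $P$, the state after the $k$-th jump tends to $P^k(\xi)$ as $\varepsilon\to0$.

c) Put $d(\xi,\zeta)=\sup_{k\ge0}|P^k(\xi)-P^k(\zeta)|$. On $B_{\Omega(R)}$ we have $|\xi-\zeta|\le d(\xi,\zeta)\le C|\xi-\zeta|$. On the same ball, the maps $\xi\mapsto DP^k(\xi)f_0(t,\xi)$ have a Lipschitz constant independent of $k$ and $t$. Thus, on an interval without jumps, two zero-input solutions satisfy

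$$d(x(t),y(t))\le d(x(s),y(s))+C\int_s^td(x(s'),y(s'))\,ds'.$$

Jumps do not increase $d$, because $d(P(\xi),P(\zeta))\le d(\xi,\zeta)$. Hence $d(x(t),y(t))\le e^{C(t-s)}d(x(s),y(s))$ however many jumps occur, and (L) follows. ∎

**Proof of Theorem 3.1.** By Lemma 3.2 it suffices to verify (L). If $\Sigma\in\mathcal P_{\rm lin}$, every $\varphi(t,s,\cdot)$ is a polynomial map, and Lemma 3.3 applies to it. If $\Sigma\in\mathcal P_{\rm ti}$ and $\gamma$ is UIB, use Lemma 3.4a). If $\gamma$ is not UIB, Lemma 3.4b) allows us to apply Lemma 3.3 to the iterates $P^k$, and Lemma 3.4c) gives (L). ∎

### 3.2. Time-invariant jump maps in the plane

**Theorem 3.5.** *Let $\Sigma\in\mathcal P_{\rm ti}$ with $n\le2$ and any impulse-time sequence. If $\Sigma$ is 0-GUAS and UBEBS, then it is iISS.*

We use two published facts about a polynomial map $P:\mathbb C^2\to\mathbb C^2$. The map is *dominant* if its Jacobian determinant is not identically zero. A *skew product* is a map of the form $(X,Y)\mapsto(p(X),Q(X,Y))$.

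**(F1)** If $P$ is not dominant, then $P=\psi\circ g$ for polynomial maps $g:\mathbb C^2\to\mathbb C$ and $\psi:\mathbb C\to\mathbb C^2$. This is the polynomial form of Lüroth's theorem (Schinzel, 2000, Section 1.2).

**(F2)** Let $P$ be dominant and not conjugate to a skew product by a polynomial automorphism, and put $d_\infty=\lim_k(\deg P^k)^{1/k}$. Then $\deg P^k=O(d_\infty^k)$. If $d_\infty>1$, there is also a plurisubharmonic $U\ge0$, with $U(z)\le C\ln|z|$ near infinity, such that $d_\infty^{-k}U\circ P^k$ decreases to a function that is not identically zero. See Favre and Jonsson (2007, Theorems A′ and B′) and, for $d_\infty=1$, Favre and Jonsson (2011, Theorem C).

**Lemma 3.6.** *Let $P:\mathbb R^2\to\mathbb R^2$ be polynomial with $P(0)=0$. If its iterates are uniformly bounded on each ball of $\mathbb R^2$, then they are uniformly bounded on each ball of $\mathbb C^2$.*

**Proof.** If $\deg P^k$ is bounded, the conclusion follows from the equivalence of norms in finite dimension.

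We need a restriction on complex orbits. Let $g$ be a complex polynomial with $\deg(g\circ P^k)\le D_k$, where $D_k\to\infty$. Then

$$\limsup_{k\to\infty}D_k^{-1}\ln|g(P^k(z))|\le0\qquad\text{for all }z\in\mathbb C^2.\tag{5}$$

Indeed, the polynomials $q_k(s)=g(P^k(\operatorname{Re}z+s\operatorname{Im}z))$ are bounded on $[-R,R]$ by some $M_R$ independent of $k$. Bernstein's growth inequality gives

$$|q_k(i)|\le M_R\big(R^{-1}+\sqrt{1+R^{-2}}\big)^{D_k}\le M_Re^{D_k/R},$$

and $R$ is arbitrary.

In particular, if $g$ is nonconstant and $g\circ P=p\circ g$ for a polynomial $p$ in one variable, then $\deg p\le1$. Otherwise, for $|g(z)|$ large, $\ln|p^k(g(z))|$ would grow like $(\deg p)^k$, contradicting (5).

*Case 1: $P$ is not dominant.* We may assume that $P$ is nonconstant. Use (F1) and put $p=g\circ\psi$. Then $g\circ P=p\circ g$, so $\deg p\le1$. The maps $P^k=\psi\circ p^{k-1}\circ g$ thus have bounded degree.

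*Case 2: $P$ is as in (F2).* If $d_\infty>1$, some orbit satisfies $U(P^k(z))\ge c\,d_\infty^k$ with $c>0$. Since $U$ is locally bounded above, this orbit tends to infinity and $\ln|P^k(z)|\ge c\,d_\infty^k/C$ for large $k$. This contradicts (5) for the coordinate functions. Hence $d_\infty=1$ and the degrees are bounded.

*Case 3: $P$ is dominant and is a skew product in polynomial coordinates $(X,Y)$.* Center these coordinates at the origin. By the observation above, $p(X)=\lambda X$ with $\lambda\ne0$. Boundedness of the real orbits gives $|\lambda|\le1$. Let $a(X)Y^d$, with $d\ge1$, be the leading term of $Q$ in $Y$. The degree of $Y\circ P^k$ is $O(d^k)$ if $d\ge2$ and $O(k)$ if $d=1$. Denote orbits by $(X_k,Y_k)$.

Suppose that $d\ge2$. Choose $X_0$ so that $|a(X_k)|\ge e^{-C(k+1)}$ for all $k$. Any large $X_0$ works if $|\lambda|=1$, and any small nonzero $X_0$ works if $|\lambda|<1$. The other coefficients of $Q$ are bounded along this orbit. So, with $y_k=\ln|Y_k|$, there is $C_1>0$ such that

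$$y_k\ge C_1(k+1)\quad\Longrightarrow\quad y_{k+1}\ge dy_k-C_1(k+1).$$

If $y_0\ge2C_1+1$, induction gives $y_k\ge d^k+C_1(k+2)$, contradicting (5).

Therefore $Q=a(X)Y+b(X)$ with $b(0)=0$. The orbits through $(X_0,1)$ and $(X_0,0)$ differ in their second coordinates by $\prod_{j<k}a(\lambda^jX_0)$. By (5), this product cannot grow exponentially.

If $|\lambda|=1$, taking $X_0$ large shows that $a$ is constant, and the degrees are bounded. If $|\lambda|<1$, taking $X_0=0$ gives $|a(0)|\le1$. For initial points in a bounded set we then have $|Y_{k+1}|\le(1+C|\lambda|^k)|Y_k|+C|\lambda|^k$, so their orbits are uniformly bounded. ∎

**Proof of Theorem 3.5.** By Lemmas 3.2 and 3.4a), we may assume that $\gamma$ is not UIB. By Lemma 3.4b), the iterates of $P$ are uniformly bounded on real balls. They are then uniformly bounded on complex balls. This follows from Lemma 3.6 if $n=2$, and holds for $n=1$ because $P$ must be linear. Cauchy's estimates and Lemma 3.4c) give (L), and Lemma 3.2 gives iISS. ∎

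**Remark 3.7.** The theorem covers nonlinear systems to which the results based on strengthened stability do not apply. Take $\dot x=-x$ and $P(p,q)=(p/2,(1+p)q)$, with an additive jump input of total size $E$. Then $|q(t)|\le(|q_0|e^{-(t-t_0)}+E)e^{2(|p_0|+E)}$, and the system is 0-GUAS and UBEBS for every $\gamma$. On the axis $p=0$, however, jumps produce no decay. ∘

### 3.3. Impulsive system equations

Call $\omega\in\mathcal K_\infty$ *admissible* if $\omega(r)/\sqrt r$ is nondecreasing and $\omega(r)/r$ is nonincreasing. Then

$$\omega(vr)\le\max\{v,\sqrt v\}\,\omega(r)\quad(v,r\ge0),\qquad\omega(r)\ge\omega(1)\sqrt r\quad(r\ge1).\tag{6}$$

For the construction, fix a non-UIB sequence $\gamma$ and an admissible $\omega$ with

$$\int_1^\infty\frac{\omega(r)}{r^2}\,dr=\infty.\tag{7}$$

One such function is $\omega(r)=r/\ln(r+e^2)$. Condition (7) is used only in the next lemma. It provides polynomials that approximate a narrow Gaussian on a long interval, and whose consecutive partial products grow slowly on the whole line.

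**Lemma 3.8.** *For all $\delta,S>0$ and $L\ge1$ there is a finite list $c_1,\dots,c_F\in(0,1/L]$ such that $\sum_ic_i^2\ge S$ and*

$$\prod_{i=k}^l|1-c_i^2y^2|\le e^{\delta\omega(|y|)}\qquad\text{for all }y\in\mathbb R,\ 1\le k\le l\le F.\tag{8}$$

**Proof.** It suffices to find a constant $C_0$ and lists in $(0,1]$, with arbitrarily large $\sum c_i^2$, that satisfy (8) with $\delta=C_0$. By (6), dividing their entries by $\max\{L,(C_0/\delta)^2\}$ then gives the result.

The entries will be numbers $j^{-2}$, suitably repeated and ordered. For $y\ge0$ and $j\ge1$, put

$$\ell_j(y)=\ln\max\{|1-y^2/j^4|,\,1/j\}.$$

**Claim 1.** *We have $\sum_j|\ell_j(y)|\le C\sqrt y$ for $y\ge1$. Moreover, there is an integer $J\ge2$ such that $\sum_{j\ge J}(j-\sqrt j)\ell_j(y)\le0$ for all $y\ge0$.*

*Proof of Claim 1.* Write $y=s^2$ and $g(v)=\ln|1-v^{-4}|$, and let $s\to\infty$. If $|j-s|\ge1$, then $|1-s^4/j^4|\ge|1-s/j|\ge1/j$, so $\ell_j(s^2)=g(j/s)$. If $|j-s|<2$, then $\ell_j(s^2)=O(\ln s)$.

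Let $G(v)$ be any of the integrable functions $|g(v)|$, $\sqrt v\,g(v)$ and $vg(v)$. Almost everywhere, $|G'(v)|\le C(1/v+1/|v-1|)$ on $(0,2]$ and $|G'(v)|\le Cv^{-4}$ on $[2,\infty)$. The variation of $G$ on $[1/s,1-1/s]\cup[1+1/s,\infty)$ is therefore $O(\ln s)$.

Compare $G(j/s)$ with $s\int_{(j-1)/s}^{j/s}G$. Apart from $j=1$ and the indices with $s-1<j<s+2$, the total error is at most this variation. Each exceptional index contributes $O(\ln s)$ to the scaled integral, and also to the sum when $g(j/s)$ is replaced by $\ell_j(s^2)$. Consequently,

$$\sum_j|\ell_j(s^2)|=s\int_0^\infty|g|+O(\ln s),\qquad\sum_jj^a\ell_j(s^2)=I_as^{a+1}+O(s^a\ln s),$$

where $a\in\{1/2,1\}$ and $I_a=\int_0^\infty v^ag(v)\,dv$. The first sum is also locally bounded in $s$, which proves the first assertion.

We have $I_1=\frac12\int_0^\infty\ln|1-z^{-2}|\,dz=0$, since the primitive $z\ln|1-z^{-2}|+\ln|(z+1)/(z-1)|$ extends continuously across $1$ and vanishes at $0$ and $\infty$. The function $g$ is positive below $v_0=2^{-1/4}$ and negative above it. Hence

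$$I_{1/2}=\int_0^\infty\big(\sqrt v-v/\sqrt{v_0}\big)g(v)\,dv>0.$$

It follows that $\sum_{j\ge1}(j-\sqrt j)\ell_j(s^2)=-I_{1/2}s^{3/2}+O(s\ln s)$. Choose $J\ge2$ so that this sum is nonpositive for $s\ge J$.

Finally, $\ell_j(s^2)>0$ exactly when $j<v_0s$. If $v_0s\le J$, all terms with $j\ge J$ are nonpositive. If $v_0s>J$, the full sum is nonpositive and the omitted terms are nonnegative. The second assertion follows in both cases. ∘

*Truncation.* Put $w_j=j-\sqrt j$ for $j\ge J$ and $w_j=0$ otherwise. For $z\ge1$,

$$\Lambda_z(y):=\sum_{j^2\le z}w_j\ell_j(y)\le Cz\ln(1+y^2/z^2).\tag{9}$$

Indeed, if $y\le z/2$, Claim 1 gives

$$\Lambda_z(y)\le-\sum_{j^2>z}w_j\ell_j(y)\le2y^2\sum_{j^2>z}j^{-3}\le3y^2/z,$$

which implies (9). If $y>z/2$, use $w_j\le j$ and $\ell_j(y)\le\ln(1+y^2/z^2)+4\ln(\sqrt z/j)$. These give $\Lambda_z(y)\le z\ln(1+y^2/z^2)+4z$, which again implies (9).

*Multiplicities.* For $Z>1$, define the finitely supported weights

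$$W_j=w_j\int_{\min\{j^2,Z\}}^Z\frac{\omega(z)}{z^2}\,dz.$$

By (9), the substitution $z=vy$, and (6),

$$
\begin{aligned}
\sum_jW_j\ell_j(y)&=\int_1^Z\Lambda_z(y)\frac{\omega(z)}{z^2}\,dz\\
&\le C\omega(y)\int_0^\infty\ln(1+v^{-2})\max\{v,\sqrt v\}\frac{dv}v\le C\omega(y).
\end{aligned}\tag{10}
$$

The constant does not depend on $Z$. By (7), $W_J\to\infty$ as $Z\to\infty$.

*Ordering.* Take $\lfloor W_j\rfloor$ copies of $j^{-2}$ and give the $p$-th copy the label $p/W_j\in(0,1]$. Arrange all copies by increasing label, breaking ties arbitrarily. The resulting list has $\sum c_i^2\ge\lfloor W_J\rfloor J^{-4}$, which is as large as we wish.

A run of consecutive entries with first label $\theta_1$ and last label $\theta_2$ contains every copy labelled in $(\theta_1,\theta_2)$, and only copies labelled in $[\theta_1,\theta_2]$. So its number $n_j$ of copies of $j^{-2}$ satisfies $|n_j-(\theta_2-\theta_1)W_j|\le1$. For $y\ge1$, the logarithm of the corresponding product is at most

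$$\sum_jn_j\ell_j(y)\le(\theta_2-\theta_1)\sum_jW_j\ell_j(y)+\sum_j|\ell_j(y)|\le C_0\,\omega(y),$$

by (10), Claim 1 and (6). For $0\le y\le1$ every factor lies in $[0,1]$. ∎

We can now define the jump maps. For $\xi=(p,q)\in\mathbb R^2$, let

$$M_{a,c}(p,q)=\big(p,\ (1+c(p-a))q\big),\qquad D(p,q)=(2q,2q).$$

The *gate* with center $a$ and list $c_1,\dots,c_F$ is the following string of maps, applied from left to right:

$$M_{a,-c_1},\ M_{a,c_1},\ \dots,\ M_{a,-c_F},\ M_{a,c_F},\ D.$$

It sends $(p,p)$ to $(G(p),G(p))$, where $G(p)=2p\prod_k\big(1-c_k^2(p-a)^2\big)$. It thus doubles the point $p=a$ and, for a suitable list, contracts moderate values of $p$ away from $a$. We chain gates so that the output of each one narrowly misses the center of the next.

Enumerate the pairs $(K,\varepsilon)=(K,2^{-l})$, with integers $K\ge1$ and $l\ge K+2$, by an index $N\ge1$. For the $N$-th pair, put

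$$a_1=2^{-K},\qquad a_{i+1}=2a_i+4\varepsilon\quad(1\le i<K).$$

Since $a_i+4\varepsilon=2^{i-1}(a_1+4\varepsilon)$, we have $0<a_i\le1$. Also $a_K\ge1/2$.

The *word* $\mathcal W_N$ is the concatenation of $K$ gates with centers $a_1,\dots,a_K$. Their lists are chosen backwards, for $i=K,\dots,1$, in three steps.

1. Choose $d_i\ge1$ such that every composition $H$ of consecutive maps from gates $i+1,\dots,K$ satisfies $|H(\xi)|_\infty\le(2+|\xi|_\infty)^{d_i}$. This is possible because these are finitely many polynomial maps. Take $d_K=1$.
2. Using (6), choose $r_i\ge N$ such that
$$\big[2+32r(1+17r)^2\big]^{d_i}\le e^{\omega(r)/6}\qquad\text{for all }r\ge r_i.\tag{11}$$
3. Take the list given by Lemma 3.8 for $\delta=1/(102d_i)$, $S=2/\varepsilon^2$ and $L=L_i:=16r_i+1$.

Write $\mathcal W_N=(Q_{N,1},\dots,Q_{N,l_N})$. Since $\gamma$ is not UIB, it contains pairwise disjoint blocks $\tau_{k_N},\dots,\tau_{k_N+l_N+1}$, each lying in an interval of length one. Define

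$$P_k(\xi)=Q_{N,j}\big(e^{\tau_k-\tau_{k-1}}\xi\big)\qquad\text{if }k=k_N+j,\ 1\le j\le l_N,$$

and $P_k=0$ for all other $k$. In particular, each block begins and ends with the zero map. Our system $\Sigma^*$ is

$$\dot x(t)=-x(t)\quad(t\notin\gamma),\qquad x(\tau_k)=P_k(x(\tau_k^-))+u(\tau_k).\tag{12}$$

The maps $P_k$ vanish at the origin, have degree at most two, and have uniformly bounded coefficients. Thus Assumption 1 holds and $\Sigma^*\in\mathcal P_{\rm lin}$.

The exponential factor in $P_k$ cancels the flow. Inside a block, the post-jump states therefore obey

$$\xi_j=Q_{N,j}(\xi_{j-1})+\mu_j,\qquad\mu_j=u(\tau_{k_N+j}).\tag{13}$$

If the first jump after $t_0$ belongs to a word, the solution follows (13) from an initial vector of norm at most $e|x_0|$.

### 3.4. 0-GUAS and UBEBS

**Lemma 3.9.** *The system $\Sigma^*$ is UBEBS with $\rho_1=\rho_2=\mathrm{id}$. It is also 0-GUAS, and its zero-input solutions satisfy*

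$$|x(t)|\le700\,|x_0|\,e^{\omega(|x_0|)}e^{-(t-t_0)}.\tag{14}$$

**Proof.** We use the maximum norm for solutions of (13). Consider gate $i$ and an entry $c$ of its list. If $|y|,|y'|\le L_i$, then $1-cy$ and $1+cy'$ lie in $[0,2]$, and

$$(1-cy)(1+cy')\le\exp\big(-c^2y^2+2|y'-y|/L_i\big).$$

Suppose that the successive values $y_k$ of $p-a_i$ satisfy $|y_k|\le L_i$ and have total variation at most $V$. Any run of consecutive factors $1\pm cy_k$ has at most two unpaired members. Hence

$$
\begin{aligned}
\text{product over any run}&\le4e^{2V/L_i},\\
\text{product over the whole gate}&\le\exp\big(2V/L_i-S\min\nolimits_ky_k^2\big).
\end{aligned}\tag{15}
$$

**Claim 2.** *An unforced solution of (13) that starts anywhere in a word with norm $r$ stays bounded by $64re^{\omega(r)/3}$.*

*Proof of Claim 2.* We first follow the solution for as long as the gates it meets have $r_i>r$. In such a gate, (15) applies with $V=0$ whenever $|p|\le16r$. The solution leaves the first, possibly incomplete, gate on the diagonal $p=q$ with norm at most $8r$.

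For a complete gate and $|p|\le16r$, (15) gives $|G(p)|\le2|p|e^{-S(p-a_i)^2}$. If $|p-a_i|\ge\varepsilon$, then $|G(p)|\le|p|/2$. Otherwise $|G(p)|\le2|p|<2a_i+2\varepsilon$, so the output is farther than $\varepsilon$ from the next center.

By induction, at the entrance of each later gate $i$ either $|p|\le8r$, or $|p|\le16r$ and $|p-a_i|\ge\varepsilon$. Inside these gates the norm is at most $64r$.

Suppose now that the solution meets a first gate with $r_i\le r$. It enters that gate, or starts in it, with norm at most $16r$. Since $r\ge1$, we have $|p-a_i|\le17r$. Each unpaired factor has modulus at most $1+17r$. By (8) and (6), the norm stays below

$$32r(1+17r)^2e^{\omega(r)/(6d_i)}$$

up to and including the map $D$. By the choice of $d_i$ and (11), it stays below $e^{\omega(r)/3}$ in this gate and in the rest of the word. This proves the claim, since $r\ge1$. ∘

Under zero input, if the first jump after $t_0$ uses the zero map, then (14) is immediate. Otherwise the solution vanishes for $t\ge t_0+1$. Until then, Claim 2 and (6) bound its Euclidean norm by $64\sqrt2\,e|x_0|e^{\omega(|x_0|)}$. Since $64\sqrt2\,e^2<700$, (14) follows.

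**Claim 3.** *For each $E\ge1$ there is $B(E)<\infty$ that bounds every solution of (13), started anywhere in any word, with initial norm at most $E$ and $\sum_j|\mu_j|_\infty\le E$.*

*Proof of Claim 3.* The finitely many words with $N<4E$ admit such a bound by continuity. Let $N\ge4E$, so that every $L_i\ge64E$. We show by induction that the solution leaves each gate with norm at most $61E$.

Suppose that it enters or starts in a gate at $(p_0,q_0)$, with norm at most $61E$. Until $D$ is applied, $p$ changes only through the input. So $|p-a_i|\le63E$, and (15) holds with $V=E$. Every product over a run is at most $5$. The equation for $q$ is affine, so $|q|\le5(|q_0|+E)\le310E$ inside the gate. The exit norm is at most $10|q_0|+11E$.

If $|q_0|\le5E$, as holds in the first gate, the exit norm is at most $61E$. If $|q_0|>5E$, the preceding map was $D$, so $|p_0-q_0|\le2E$ and $|p_0|>3E$. Then $|p-a_i|\ge1$ until $D$ is next applied. Since $S\ge2$, the product over the whole gate is at most $1/4$. The exit norm is therefore at most $2(|q_0|/4+5E)+E\le61E$. ∘

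We may take $B$ nondecreasing with $B(E)\ge E$. The norm decreases during flow, and after a zero map the state equals the input value. Hence every solution of (12) satisfies

$$|x(t)|\le\sqrt2\,B\big(e\,[\,|x_0|+\|u_{(t_0,t]}\|_{\mathrm{id},\mathrm{id}}+1\,]\big).$$

Choose $\sigma\in\mathcal K_\infty$ with $\sigma(s)\ge\sqrt2B(es)$ for $s\ge1$. Then UBEBS holds with $\alpha=\sigma^{-1}$ and $c=1$. ∎

### 3.5. The lower bound is sharp

**Theorem 3.10.** *Let $\gamma$ be any non-UIB sequence, and let $\omega$ be admissible and satisfy (7). The planar system (12), whose jump maps are time-varying and of degree at most two, is UBEBS and 0-GUAS with $\Omega(r)\le700\,re^{\omega(r)}$, but is not iISS. Moreover, for all $\rho_1,\rho_2\in\mathcal K_\infty$ and $\delta>0$ there is an input with $\|u_{[0,\infty)}\|_{\rho_1,\rho_2}\le\delta$ whose solution from $x(0)=0$ satisfies $\limsup_{t\to\infty}|x(t)|\ge1$.*

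**Proof.** The stability assertions are Lemma 3.9. Consider block $N$, with parameters $(K,\varepsilon)$. Apply the input $(a_1,a_1)$ at $\tau_{k_N}$, the input $(4\varepsilon,4\varepsilon)$ at the last jump of each of the first $K-1$ gates, and zero at all other times in the block.

Gate $i$ sends $(a_i,a_i)$ to $(2a_i,2a_i)$, and for $i<K$ the input moves this point to $(a_{i+1},a_{i+1})$. The state at the end of the word is thus $(2a_K,2a_K)$, whose norm is at least one. The energy spent is

$$\rho_2\big(\sqrt2\,2^{-K}\big)+(K-1)\,\rho_2\big(4\sqrt2\,\varepsilon\big).$$

This can be made arbitrarily small by choosing first $K$ large and then $\varepsilon$ small. We can therefore select infinitely many blocks whose energies sum to at most $\delta$. Using the input above in these blocks, and zero elsewhere, proves the last assertion.

If $\Sigma^*$ were iISS with functions $\alpha,\rho_1,\rho_2$, this solution would satisfy $\alpha(|x(t)|)\le\delta$ for all $t$. Taking $\delta<\alpha(1)$ gives a contradiction. ∎

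The inputs used are multiples of $(1,1)$, so a single scalar input suffices. Theorems 3.1 and 3.10 together give an exact criterion.

**Corollary 3.11.** *Fix $n\ge2$, $d\ge2$, an impulse-time sequence $\gamma$ and an admissible $\omega$. The following are equivalent.*

*a) Every 0-GUAS and UBEBS system in $\mathcal P_{\rm lin}$ on $\mathbb R^n$, with impulse times $\gamma$, zero-input jump maps of degree at most $d$, and $\Omega(r)=O(re^{\omega(r)})$ as $r\to\infty$, is iISS.*

*b) The sequence $\gamma$ is UIB or $\int_1^\infty r^{-2}\omega(r)\,dr<\infty$.*

**Proof.** If the integral converges, Theorem 3.1 gives a). Suppose that $\gamma$ is UIB. The maps $h_0(\tau_k,\cdot)$ have degree at most $d$ and are bounded by $\Omega(1)$ on $B_1$. They are therefore uniformly Lipschitz on each ball. Then (L) holds as in Lemma 3.4a), and Lemma 3.2 gives a).

If b) fails, append to (12) a further $n-2$ coordinates that obey $\dot x_i=-x_i$ and jump to zero. By Theorem 3.10, the resulting system violates a). ∎

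## 4. Discussion

The counterexample of Haimovich and Mancilla-Aguilar (2020a) can be made quadratic. The quadratic version keeps its strongest feature: however energy is measured, arbitrarily little of it drives the state from the origin to a fixed distance.

This improvement has two unavoidable costs. With linear flow, the overshoot must exceed $\exp(r/\ln^ar)$ for arbitrarily large $r$, for every $a>1$. In the plane, the jump map must also vary with time. The degree cannot be lowered further, since linear zero-input dynamics give linear overshoot and Theorem 3.1 applies.

The positive results concern inputs of small energy only. They have no counterpart for total stability or for the converging-input converging-state property, because the arguments of Haimovich and Mancilla-Aguilar (2020a) against those properties already apply to the linear jump map $h(t,\xi,\mu)=\xi+\mu$.

Sharpness has been proved only for $\mathcal P_{\rm lin}$ with $n\ge2$. We have not determined the exact threshold for scalar time-varying jump maps, nor whether $\mathcal P_{\rm ti}$ contains any counterexample when $n\ge3$. By Lemmas 3.2 and 3.4, the latter would require a polynomial map whose iterates are uniformly bounded on every real ball but not on every complex ball.
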